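# Tight Bounds for Risk-Sensitive Online Selection with Limited Price Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who can rarely change her price needs randomization, but a seller who fears bad outcomes cannot randomize freely. We quantify this conflict in online selection, where $k$ units are sold to buyers with values in $[1,\theta]$, the posted price changes at most $\Delta$ times, and welfare is measured by its conditional value-at-risk at level $\delta$. For every fixed $\delta\in(0,1)$, we determine the optimal competitive ratio up to a constant factor, uniformly in $k$, $\Delta$ and $\theta$. For fixed $\Delta$ it is $\Theta(\theta^{1/N})$, where $N=\lceil(\Delta+1)/(1-\delta)\rceil-1$. The lower bound holds for all posted-price mechanisms. The upper bound comes from a cyclic mechanism that randomizes the quantity offered at each price. For the correlated mechanism of Nekouyan, Sun, Boutaba and Tan, which fixes these quantities in advance, we halve the general guarantee and find the optimal pricing functions for every nondecreasing reservation vector. We also show that this mechanism can lose a factor $\Omega(\Delta/\log\Delta)$ however it is designed.

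## 1 Introduction

Randomization lets an online seller manage with very few prices. When $k$ identical units are sold to buyers with values in $[1,\theta]$, one random price attains the optimal expected competitive ratio $1+\ln\theta$ [2]. An individual run, however, may sell nothing. Once the seller is judged by the lower tail of her welfare, the number of prices matters again.

Nekouyan, Sun, Boutaba and Tan [1] formalized this question as ROS-$(\delta,\Delta)$. Their correlated posted-price mechanism, cPPM-$\phi$, reserves a fixed number of units for each of $\Delta+1$ price levels and computes all prices from one seed. They proved it optimal for $\delta=1$, for $\Delta=0$, and for $\Delta=k-1$ as $k\to\infty$. For general parameters, their Theorem 3 gives an upper bound that is, to our knowledge, still the best known. They conjectured that a refined pricing design would be optimal. The only lower bound we know of for $\Delta\ge1$ is the risk-neutral one, $1+\ln\theta$.

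This paper gives upper and lower bounds of the same order for every inventory and every cap. Table 1 compares them with earlier results. The explicit quantity $\Psi$ is defined in (1).

| | Previously [1, 2] | This paper |
|---|---|---|
| cPPM-$\phi$, general $\Delta$ | $\alpha_\delta^{\Delta\text{-DP}}$ | $\frac12\alpha_\delta^{\Delta\text{-DP}}$ (Corollary 1) |
| Upper bound, general $\Delta$ | $\alpha_\delta^{\Delta\text{-DP}}$ | $32\Psi$ (Theorem 2) |
| Lower bound, $\Delta\ge1$ | $1+\ln\theta$ | $\Omega(\delta\Psi)$ (Theorem 2) |
| $\Delta=k-1$ | Optimal as $k\to\infty$ | Optimal order for every $k$ (Theorem 2) |
| Optimality of cPPM-$\phi$ | Conjectured | False in general (Theorem 3) |

*Table 1: Results for a fixed risk level $\delta\in(0,1)$.*

### 1.1 Our Contribution and Techniques

We begin with cPPM-$\phi$. The general analysis in [1] credits only half of each price to the seller, which costs a factor of two. We remove this loss by ordering the times at which price levels sell out across all seeds.

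Our main result, Theorem 2, rests on two further ideas. The first is to randomize quantities. Among the sample paths that serve a given range of values, a few should offer many units at a low price, and the rest should offer fewer units at higher prices. A cyclic assignment shares the large offers evenly among the paths.

The second idea yields the lower bound. We summarize an arbitrary mechanism by one convex function that obeys two delay inequalities. We then show that rapid growth of this function consumes inventory on many disjoint scales.

## 2 Problem Setting

A seller has $k$ units and faces an unknown number of buyers. Buyer $t$ has value $v_t\in[L,U]$ and buys if a unit remains and $v_t$ is at least the posted price. We scale so that $L=1$ and $U=\theta$. Prices may depend arbitrarily on the history and on internal randomness, but on every sample path they change at most $\Delta\le k-1$ times. We write ALG for the total value of the buyers served, and OPT for the sum of the $k$ largest values.

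Fix $\delta\in(0,1)$. For a random reward $Z$, $\mathrm{CVaR}_\delta[Z]$ is the average of its quantile function over $(0,\delta)$. It is monotone, positively homogeneous and superadditive [11], and

$$\mathrm{CVaR}_\delta[Z]\le \mathbb E[Z\mid\mathcal E]\quad\text{whenever }\Pr[\mathcal E]\ge\delta .$$

The *ratio* of a mechanism is the supremum of $\mathrm{OPT}/\mathrm{CVaR}_\delta[\mathrm{ALG}]$ over instances. Let $\alpha^*$ be the infimum of this ratio over all mechanisms. By [2, Lemma 2], no online algorithm has expected competitive ratio below $1+\ln\theta$. Hence $\alpha^*\ge1+\ln\theta$.

Throughout, we use

$$m=\Delta+1,\qquad \tau=1-\delta,\qquad D=k-\Delta,\qquad N=\lceil m/\tau\rceil-1 .$$

For integers $1\le n\le N$, put $\rho_n=m-n\tau>0$ and

$$\ell_n=\ln\Big(2+\frac{\min\{D,m\}}{\rho_n}\Big),\qquad 
\Psi_n=n\,\theta^{1/n}\,\frac{k}{D+\rho_n}\Big(\frac1{\rho_n}+\ell_n\Big),\qquad \Psi=\min_{1\le n\le N}\Psi_n. \tag{1}$$

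### 2.1 The Algorithms: Fixed and Random Reservations

A *schedule* is a list of at most $m$ prices with integer quotas summing to $k$. The seller posts the prices in increasing order and moves on when a quota is exhausted. If the quotas sum to less than $k$, the remainder is added at the highest price.

**Fixed reservations.** The mechanism cPPM-$\phi$ of [1] has positive quotas $q_1,\dots,q_m$. We concatenate its pricing functions into one nondecreasing function $\Phi(i-1+r)=\phi_i(r)$ on $(0,m]$, and write $q(x)=q_{\lceil x\rceil}$. A uniform seed $R\in(0,1]$ selects the *levels* $R,R+1,\dots,R+m-1$. Level $x$ has price $\Phi(x)$ and quota $q(x)$. Define

$$G(x)=\sum_{j\in\mathbb Z,\ 0\le j<x}q(x-j)\Phi(x-j),\qquad \Gamma(x)=\frac1\delta\int_{x-1}^{x-\tau}G(y)\,dy .$$

Thus $G(x)$ is the revenue collected when level $x$ sells out, and $G(x)=0$ for $x\le0$.

**Random reservations.** Our new mechanism lets the seed choose the quotas as well.

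> **Algorithm 1: Cyclic PPM.** The input is an integer $n$ with $m<n\le N$.
>
> 1. Set $\lambda=\theta^{1/n}$, $\rho=\rho_n$, $d=\gcd(m,n)$, and
> $$\kappa=\max\Big\{\rho,\ \frac{D}{2(1/\rho+\ell_n)}\Big\},\qquad w_j=\Big\lceil\frac{\kappa}{\rho+j}\Big\rceil\quad(0\le j<m).$$
> 2. Create a slot $(i,j)$ for each stage $0\le i<n$ and position $0\le j<m$. Slots of stage $0$ have price $1$ and quota $w_0$. For $i\ge1$, slot $(i,j)$ has price $\lambda^i(\rho+j)/\rho$ and quota $w_j$.
> 3. Let $o_i=im+\lfloor id/n\rfloor$, and assign slot $(i,j)$ to the seed $(o_i+j)\bmod n$.
> 4. Draw a uniform seed from $\mathbb Z_n$ and run the schedule formed by its slots.

## 3 Main Results

We first treat fixed reservations, then general mechanisms, and finally the gap between them.

**Optimal Pricing for Fixed Reservations.** For $\alpha>0$, let $\Phi_\alpha$ solve

$$\Phi_\alpha(x)=\max\{1,\ \alpha\Gamma_\alpha(x)/k\}, \tag{2}$$

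where $\Gamma_\alpha$ is computed from $\Phi_\alpha$. The right side involves only arguments up to $x-\tau$, so the solution is determined in steps of length $\tau$. For $m=1$ and $m=k$, this is the design of [1].

**Theorem 1 (Lossless Correlated Pricing).**

1. *Suppose that $q_1\le\dots\le q_m$, or that $q_2\le\dots\le q_m$ and $q_1\le k/\alpha$. If $\alpha\Gamma_\alpha(m)\ge k\theta$, then cPPM-$\phi$ with prices $\Phi_\alpha$ has ratio at most $\alpha$.*
2. *Suppose that $q_1\le\dots\le q_m$. If some nondecreasing $\Phi:(0,m]\to[1,\theta]$ has ratio at most $\alpha$, then $\alpha\Gamma_\alpha(m)\ge k\theta$.*

**Corollary 1.** *Whenever Theorem 3 of [1] gives the ratio $\alpha_\delta^{\Delta\text{-DP}}$, the ratio $\frac12\alpha_\delta^{\Delta\text{-DP}}$ is attainable with the same reservation vector. Moreover, if $m$ divides $k$, then*

$$\alpha^*\le(1+\ln\theta)(1+\gamma)(e\theta)^{\gamma},\qquad\text{where }\gamma=\frac{1-\delta}{\Delta+\delta}.$$

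*Proof Sketch of Theorem 1.* Across all seeds, levels sell out in increasing order. Consider a buyer whose value exceeds every sold-out price. Either she is served on all sample paths, or her value replaces the revenue of the next level wherever she can afford that level. Both alternatives give the required tail guarantee. Appendix B contains the full proof.

**The Optimal Ratio for Every Cap.** We now allow arbitrary mechanisms.

**Theorem 2 (Optimal Risk-Sensitive Pricing).** *There is an absolute constant $c>0$ such that, for all $k>\Delta\ge0$, $\delta\in(0,1)$ and $\theta\ge1$,*

$$c\,\delta\,\Psi\ \le\ \alpha^*\ \le\ 32\,\Psi .$$

*Proof Sketch of Theorem 2.* Divide $[1,\theta]$ into $n$ geometric ranges. To affect the lower tail, a range must receive a price with probability greater than $\tau$. Each path has $m$ prices, so $n\tau<m$, and $\rho_n$ is the probability left over. The term $1/\rho_n$ in (1) accounts for the largest quota, and $\ell_n$ for the harmonic sum of the others. The factor $k/(D+\rho_n)$ arises because every price needs at least one unit. Appendix C proves both bounds.

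For fixed $\delta$ and $\Delta$, we have $\Psi_n=\Theta(\theta^{1/n})$ uniformly in $k$. Therefore

$$\alpha^*=\Theta\big(\theta^{1/N}\big),\qquad N=\Big\lceil\frac{\Delta+1}{1-\delta}\Big\rceil-1 .$$

*Case Study of Theorem 2: $\Delta=2$.* This is the case worked out in [1]. The optimal exponent is smaller throughout the range considered there.

| $\delta$ | $(0,\frac14]$ | $(\frac14,\frac13]$ | $(\frac13,\frac25]$ | $(\frac25,\frac12]$ |
|---|---|---|---|---|
| Bound stated in [1] | $O(\theta^{1/2})$ | $O(\theta^{1/2})$ | $O(\theta^{1/3})$ | $O(\theta^{1/3})$ |
| Optimal ratio | $\Theta(\theta^{1/3})$ | $\Theta(\theta^{1/4})$ | $\Theta(\theta^{1/4})$ | $\Theta(\theta^{1/5})$ |

**The Cost of Fixed Reservations.** No choice of pricing functions makes cPPM-$\phi$ match Theorem 2 in general.

**Theorem 3.** *For every reservation vector and every nondecreasing $\Phi:(0,m]\to[1,\theta]$, the ratio of cPPM-$\phi$ is at least*

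$$\frac{\delta}{8e}\ \min_{1\le n\le N}\ n\,\theta^{1/n}\,\frac{m}{\rho_n}.$$

The proof is in Appendix D. To see the gap, take $\delta=1/2$ and $k\ge2m$, and let $\theta$ be large in terms of $m$. Then $N=2m-1$ and $\rho_N=1/2$. Theorem 2 gives $\alpha^*=\Theta(m\ln(1+m)\,\theta^{1/N})$, while every design of cPPM-$\phi$ has ratio $\Omega(m^2\theta^{1/N})$.

The conjecture of [1] thus has a two-part answer. Their design can be refined to be exactly optimal for a given nondecreasing reservation vector. It cannot be made optimal among all mechanisms.

## 4 Conclusion

At every fixed risk level, we have found the order of the optimal ratio as a function of the inventory, the price-change cap and the value range. Attaining this order requires going beyond cPPM-$\phi$, and randomizing the quotas suffices.

The two bounds in Theorem 2 differ by a factor $O(1/\delta)$. They therefore leave open the joint dependence on the parameters as $\delta\to0$. The exact value of $\alpha^*$ for $\Delta\ge1$ also remains open.

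## Appendix A. Further Related Work

**Tail Risk in Online Algorithms.** Christianson et al. [3] introduced the CVaR competitive ratio and connected it to delay differential equations. Constraints on tail probabilities have been studied for ski rental [4], and for bidding, line search and TCP acknowledgment [5, 6].

**Pricing with Few Prices.** Huang [7] studies a bounded number of price levels when value distributions are known. Ma and Simchi-Levi [9] randomize inventory thresholds to handle small inventories. Both works concern expected performance.

**Techniques Used Here.** Splitting welfare into revenue and surplus follows [8, 2, 1]. Lemma 1 extends the monotone-utilization lemma of [1], and Lemma 3 is a pathwise form of their factor-two accounting. Increasing batches of buyers are the standard hard instances [2, 1]. The slot assignment in Algorithm 1 is a variant of the wrap-around rule from scheduling [10].

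## Appendix B. Revisiting Theorem 1: Lossless Analysis of Correlated Pricing

**Notation.** Let $\langle x\rangle$ be the point of $R+\mathbb Z$ in $(x-1,x]$. It is uniform on that interval. Hence $\mathrm{CVaR}_\delta[G(\langle x\rangle)]\le\Gamma(x)$, with equality if $G$ is nondecreasing.

On a fixed instance, let $\sigma(x)$ be the index of the buyer who exhausts level $x$, on the sample path containing that level. Set $\sigma(x)=\infty$ if there is no such buyer, and $\sigma(x)=0$ for $x\le0$.

### B.1 Proof of Theorem 1, Part 1

We drop the subscript $\alpha$. The functions $\Gamma$ and $\Phi$ are continuous.

**Lemma 1.** *The functions $\Phi$, $G$, $\Gamma$ and $\sigma$ are nondecreasing.*

*Proof.* If $q_1\le k/\alpha$, then (2) gives $\Phi=1$ on $(0,1]$, so $G$ and $\sigma$ are constant there. Under either hypothesis on the quotas, if $\Phi$ is nondecreasing up to $x$, then so is $G$. Then $\Gamma$ and $\Phi$ are nondecreasing up to $x+\tau$. Induction proves the first three claims.

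Buyer $\sigma(x)$ is the $q(x)$-th buyer after $\sigma(x-1)$ with value at least $\Phi(x)$. This index is monotone in each of $q(x)$, $\sigma(x-1)$ and $\Phi(x)$. Induction on $\lceil x'\rceil$ therefore gives $\sigma(x)\le\sigma(x')$ for $x\le x'$. The only pairs not covered have $0<x\le1<x'$ and $q_1>q_2$. For these, $\sigma(x')\ge\sigma(x'-\lceil x'\rceil+1)=\sigma(x)$. ∎

Since $\Phi(m)=\alpha\Gamma(m)/k\le\alpha\Phi(m)$, we have $\alpha\ge1$. Define

$$x^*=\sup\{x\le m:\sigma(x)<\infty\},\qquad x_t=\sup\{x\le m:\sigma(x)<t\}\le x^*,$$

and let $z_t=\max\{x\le m:\Phi(x)\le v_t\}$. Continuity and (2), or the terminal condition when $z_t=m$, give

$$\Gamma(z_t)\ge kv_t/\alpha. \tag{3}$$

By Lemma 1, almost surely the exhausted levels earn $G(\langle x^*\rangle)$, and buyer $t$ is offered level $\langle x_t+1\rangle$ if that level is at most $m$.

**Case I: $\alpha\Gamma(x^*)\ge k$.** Here $\Gamma(x^*)/k=\Phi(x^*)/\alpha$. Define $s_t$ to be

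- $v_t$ minus the price paid, if $t$ buys at a level that is eventually exhausted;
- $v_t$, if she buys at any other level;
- $0$, if she does not buy.

Then $\mathrm{ALG}=G(\langle x^*\rangle)+\sum_ts_t$. Put $F_t=G(\langle x^*\rangle)/k+s_t$. ALG is at least the sum of $F_t$ over the buyers counted in OPT. By superadditivity, it suffices to show $\mathrm{CVaR}_\delta[F_t]\ge v_t/\alpha$.

*Subcase 1: $z_t\le x^*$.* We have $\mathrm{CVaR}_\delta[F_t]\ge\Gamma(x^*)/k\ge\Gamma(z_t)/k$, and (3) applies.

*Subcase 2: $x^*<z_t\le x_t+1$.* Either $\langle z_t\rangle=\langle x^*\rangle$, or $\langle z_t\rangle=\langle x^*\rangle+1\in(x^*,z_t]$. In the second event, buyer $t$ is offered level $\langle z_t\rangle$ and accepts, and this level is never exhausted. So $s_t=v_t\ge q(\langle z_t\rangle)\Phi(\langle z_t\rangle)/k$. In both events $F_t\ge G(\langle z_t\rangle)/k$, and (3) applies.

*Subcase 3: $z_t>\max\{x^*,x_t+1\}$.* Buyer $t$ buys almost surely, and $s_t\ge v_t-\Phi(x^*)\ge0$. Hence

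$$\mathrm{CVaR}_\delta[F_t]\ge\Phi(x^*)/\alpha+v_t-\Phi(x^*)\ge v_t/\alpha.$$

**Case II: $\alpha\Gamma(x^*)<k$.** Then $x^*<m$, and $\Phi=1$ up to some point beyond $x^*$. On that range $\sigma(x)$ depends only on $\lceil x\rceil$, so $x^*$ is an integer $j$. Put $Q=q_1+\dots+q_j$ and $q=q_{j+1}$. The instance has $Q+h$ buyers with $0\le h<q$, so $\mathrm{OPT}=\sum_tv_t$.

The first $Q$ buyers always buy. Each later buyer $t$ is offered $\Phi(j+R)$. Let $\xi_t$ indicate that she accepts. We claim

$$\mathrm{CVaR}_\delta[Q+qv_t\xi_t]\ge(Q+qv_t)/\alpha .$$

This is immediate if $z_t\ge j+1$. Otherwise $j<z_t<j+1$ and $Q+qv_t\xi_t\ge G(\langle z_t\rangle)$. The claim then follows from (3) and $kv_t\ge Q+qv_t$. Finally,

$$\mathrm{ALG}=\Big(\sum_{t\le Q}v_t-\frac{hQ}{q}\Big)+\frac1q\sum_{t>Q}(Q+qv_t\xi_t).$$

The first term is a nonnegative constant. Superadditivity and $\alpha\ge1$ give $\mathrm{CVaR}_\delta[\mathrm{ALG}]\ge\sum_tv_t/\alpha$. ∎

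### B.2 Proof of Theorem 1, Part 2

**Lemma 2.** *Let cPPM-$\phi$ have arbitrary quotas, a nondecreasing $\Phi:(0,m]\to[1,\theta]$, and ratio at most $\alpha$. For every nondecreasing $\bar\Gamma\ge\Gamma$,*

$$\Phi(x)\le\max\{1,\alpha\bar\Gamma(x)/k\}\quad\text{and}\quad k\theta\le\alpha\bar\Gamma(m).$$

*Proof.* Fix $v\in[1,\theta]$ and let $z=\sup(\{0\}\cup\{x:\Phi(x)\le v\})$. Present batches of $k$ equal-valued buyers, with values increasing from $1$ to $v$ in steps of at most $\epsilon$. Exactly the levels priced at most $v$ are sold, each to buyers whose values are within $\epsilon$ of its price. So $\mathrm{ALG}\le G(\langle z\rangle)+k\epsilon$ almost surely.

Letting $\epsilon\to0$ gives $kv\le\alpha\bar\Gamma(z)$. If $v<\Phi(x)$ then $z\le x$, which proves the first inequality. Taking $v=\theta$ proves the second. ∎

For nondecreasing quotas, $\Gamma$ is itself nondecreasing, so we may take $\bar\Gamma=\Gamma$. Comparing with (2) in steps of length $\tau$ gives $\Phi\le\Phi_\alpha$. Hence $\alpha\Gamma_\alpha(m)\ge\alpha\Gamma(m)\ge k\theta$. ∎

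### B.3 Proof of Corollary 1

Put $\alpha=\frac12\alpha_\delta^{\Delta\text{-DP}}$. After integration, the design in Theorem 3 of [1] reads $\Phi=1$ on $(0,1]$ and $\Phi=\alpha\Gamma/k$ on $(1,m]$, with $\alpha\Gamma(m)=k\theta$. The comparison just used gives $\alpha\Gamma_\alpha(m)\ge k\theta$. Their quotas satisfy $q_2\le\dots\le q_m$ and $q_1=\lceil k/(2\alpha)\rceil\le\max\{1,k/\alpha\}$. So Theorem 1 applies.

For the second claim, take equal quotas. Let $\eta=(1+\ln\theta)/(m-\tau)$ and $\alpha=m\eta e^{\eta\tau}$, which is the stated bound. Put $H(y)=\int_0^y\Phi_\alpha$. Since $G$ is nondecreasing, for $x\ge\tau$ we have

$$\Gamma_\alpha(x)\ge\int_{x-\tau-1}^{x-\tau}G=\frac km H(x-\tau).$$

Thus $H'(y)\ge\eta e^{\eta\tau}H(y-\tau)$. The bound $H(y)\ge e^{\eta(y-\tau)-1}/\eta$ holds on $[1/\eta,1/\eta+\tau]$ because $H(y)\ge y$. The differential inequality extends it to all larger $y\le m$. At $y=m-\tau$ it gives $\alpha\Gamma_\alpha(m)/k\ge e^{\eta(m-\tau)-1}=\theta$. ∎

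## Appendix C. Revisiting Theorem 2: Cyclic Pricing and the Matching Lower Bound

### C.1 Proof of the Upper Bound

For a schedule, let $W(v)$ be the total price of all units priced at most $v$.

**Lemma 3.** *If a random schedule satisfies $\mathrm{CVaR}_\delta[W(v)]\ge kv/\alpha$ for all $v\in[1,\theta]$, then its ratio is at most $2\alpha$.*

*Proof.* Fix the schedule and the instance. Let $p$ be the lowest price whose quota is not exhausted, with $p=\infty$ if all are exhausted. If $v_t<p$, then $W(v_t)$ is at most the revenue, and hence at most ALG. If $v_t\ge p$, then buyer $t$ is served and $W(v_t)\le kv_t$. Summing over the buyers in OPT gives $\sum_tW(v_t)\le2k\,\mathrm{ALG}$. Now apply superadditivity. ∎

Fix $n\le N$ and let $\lambda=\theta^{1/n}$. If $n\le m$, offer $\lfloor k/n\rfloor$ units at each of the prices $1,\lambda,\dots,\lambda^{n-1}$. Then $W(v)\ge kv/(2n\lambda)$, so the ratio is at most $4n\lambda$. This is at most $16\Psi_n$, because $D+\rho_n\le2k$ and $\ell_n>1/2$.

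For $n>m$ we use Algorithm 1. Write $B=1/\rho+\ell_n>1/2$.

**Feasibility.** Write $i=i_1(n/d)+i_0$ with $0\le i_0<n/d$ and $0\le i_1<d$. Then $o_i\equiv i_0m+i_1\pmod n$. As $i_0m$ runs through the multiples of $d$ modulo $n$, the offsets $o_i$ run through $\mathbb Z_n$ exactly once. Each seed therefore owns exactly one slot in each position. It owns at most one slot of stage $0$, because $m<n$.

Its $m$ quotas thus sum to at most

$$m+(w_0-1)+\sum_{j<m}(w_j-1).$$

If $\kappa=\rho$, all $w_j$ equal $1$ and the total is $m\le k$. Otherwise $\kappa=D/(2B)<D$. We have $w_j-1<\kappa/(\rho+j)$, and $w_j=1$ for $j\ge\kappa$. So the excess over $m$ is strictly less than

$$\frac{2\kappa}{\rho}+\kappa\ln\Big(1+\frac{\min\{\kappa,m\}}{\rho}\Big)\le2\kappa B=D .$$

Being an integer, the excess is at most $D-1=k-m$.

**Tail Guarantee.** Fix $v\in[1,\theta]$. Let $(i,j)$ be the lexicographically first slot priced above $v$, or $(n,0)$ if there is none. Then $i\ge1$ and $v\le\lambda^i(\rho+j)/\rho$.

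A slot of stage $i'$ has price times quota at least $\kappa\lambda^{i'}/\rho$. So $W(v)\ge\kappa\lambda^{i-1}/\rho$ for every seed that owns a slot of stage $i-1$ or one of the first $j$ slots of stage $i$.

Let $\xi=o_i-o_{i-1}-m\in\{0,1\}$, taking $\xi=0$ if $i=n$. The number of such seeds is $m+\min\{j,n-m-\xi\}$. Their probability exceeds $\tau$ by $\min\{\rho+j,\ n\delta-\xi\}/n$. If $\xi=1$, then $d\ge2$, so $n\delta=\rho+n-m>2$. Using also $\rho+j<2n$, we obtain

$$\mathrm{CVaR}_\delta[W(v)]\ge\frac{\kappa\lambda^{i-1}}{\rho}\min\Big\{\frac{\rho+j}{n\delta},\frac12\Big\}\ge\frac{\kappa\lambda^{i-1}}{\rho}\cdot\frac{\rho+j}{4n}\ge\frac{\kappa v}{4n\lambda}.$$

Since $\kappa\ge(D+\rho)/(4B)$, Lemma 3 bounds the ratio by $8n\lambda k/\kappa\le32\Psi_n$. ∎

### C.2 From an Arbitrary Mechanism to Delay Inequalities

**Proof Overview.** The lower bound has three steps. Lemma 4 extracts a convex function $f$ that must grow from $1$ to $1+\theta$. Lemmas 5 and 6 limit its growth. Section C.4 chooses the parameters in these limits.

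**Lemma 4.** *Let a mechanism have finite ratio $\alpha$, and put $A=4\alpha D/(k\delta)$. There exist $X\in(0,m/\tau-1]$ and a convex, nondecreasing, piecewise linear function $f$ on $(-\infty,X+1]$, with $f=1$ on $(-\infty,0]$ and $f(X)=1+\theta$, such that*

$$f'(u)\le\tau Af(u-1)\quad\text{for almost all }u\in(0,X+1), \tag{4}$$

$$\int_S\Big(\frac{f'(u)}{f(u-1)}-\frac{\tau A}{D}\Big)_+du\le A,\quad\text{where } S=\{u\in(0,X):f(u)\ge2f(u-1)\}. \tag{5}$$

*Proof.* Present batches of $k$ buyers with values $1,2,4,\dots,2^{\lfloor\log_2\theta\rfloor}$.

**Blocks.** At most $m$ batches contain a sale. To see this, map each such batch to the run of constant price containing its first buyer. If two batches mapped to the same run, the price would be constant and acceptable throughout the earlier one. That batch would exhaust the stock, leaving nothing for the later one.

Count unsold units as sold in the last batch with a sale, or in the first batch if there is no sale. Then split the sales into exactly $m$ nonempty *blocks*, each within one batch. A block of $q$ units in the batch of value $p$ has *type* $(q,p)$ and *weight* $qp$. On every path $\sum(q-1)=D-1$, so each $q\le D$.

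Let $V(v)$ be the total weight of the blocks with $p\le v$. The input may stop after any batch, so

$$\mathrm{CVaR}_\delta[V(v)]\ge kv/(2\alpha)\qquad(1\le v\le\theta).$$

**Ranks.** List the finitely many types in order of weight. Give each an interval whose length is $1/\tau$ times the expected number of blocks of that type. These intervals tile $(0,m/\tau]$. They define step functions $q(u)$ and $p(u)$ whose product $g(u)$ is positive and nondecreasing.

Give each block a uniformly random *rank* in the interval of its type. The expected number of blocks with rank in a set $E$ is then $\tau|E|$. Define

$$\beta=\frac{2\alpha\tau}{k\delta}=\frac{\tau A}{2D},\qquad f(s)=1+\beta\int_0^{s_+}g(u)\,du .$$

For $v\in[1,\theta]$ and $0\le s\le m/\tau$, we claim

$$f(s)<1+v\quad\Longrightarrow\quad|\{u>s:p(u)\le v\}|>1. \tag{6}$$

Suppose the measure is at most $1$. By Markov's inequality, with probability at least $\delta$ no block has both rank above $s$ and value at most $v$. On this event, $V(v)$ is at most the total weight of the blocks of rank at most $s$. That total has mean $\tau\int_0^sg$. Hence $kv/(2\alpha)\le(\tau/\delta)\int_0^sg$, which says $f(s)\ge1+v$. This proves (6).

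Taking $v=\theta$ and $s=m/\tau-1$ shows that $X$ exists. Taking $v=\min\{f(s),\theta\}$ gives

$$|\{u>s:p(u)\le f(s)\}|>1\qquad(0\le s<X). \tag{7}$$

**Proof of (4).** Given $u\in(0,X+1)$, apply (7) with $s=(u-1)_+$. Some $u'\ge u$ has $p(u')\le f(u-1)$. Thus $f'(u)=\beta g(u)\le\beta g(u')\le\beta Df(u-1)$.

**Proof of (5).** Put $Z(v)=\int_{\{p(u)\le v\}}(g(u)-p(u))\,du$. By Fubini's theorem,

$$\int_1^\infty\frac{Z(v)}{v^2}\,dv=\int_0^{m/\tau}(q(u)-1)\,du=\frac{D-1}{\tau}.$$

The integrand defining $Z(v)$ is at least $(g(u)-v)_+$, which is nondecreasing in $u$. So (7) yields

$$Z(v)\ge\int_s^{s+1}(g(u)-v)_+\,du\qquad\text{for }v=f(s),\ 0\le s<X.$$

If $u\in S$ and $f(u-1)\le v\le2f(u-1)$, the corresponding $s$ lies in $[(u-1)_+,u]$. Therefore

$$\frac{D-1}{\tau}\ge\int_S\int_{f(u-1)}^{2f(u-1)}\frac{(g(u)-v)_+}{v^2}\,dv\,du\ge\int_S\frac{(g(u)-2f(u-1))_+}{2f(u-1)}\,du .$$

Multiplying by $2\beta$ proves (5). ∎

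### C.3 Two Growth Bounds

The next lemma produces the logarithm in (1). It tests the growth of $f$ at $J$ scales and shows that different scales draw on disjoint parts of the budget (5).

**Lemma 5.** *Let $n,J,a_0$ be positive integers. Put $b=4^{J-1}a_0$, assume $bJ\le n$, and define*

$$\Lambda=4^b+\frac{A}{nJ}+\frac{\tau A}{Da_0}.$$

*Then $f(i)\le C^n\Lambda^i$ for every integer $0\le i\le\bar n:=\min\{n,\lceil X\rceil\}$, where $C\ge1$ is an absolute constant.*

*Proof.* For $a\in\{a_0,4a_0,\dots,b\}$ and integers $1\le i<\bar n$, let

$$E_{i,a}=\max_{0\le s\le i}f(s)(i-s)^a .$$

For $i\ge3$ put $r_{i,a}=E_{i,a}/E_{i-1,a}$. Call $(i,a)$ *steep* if $r_{i,a}>4^a$.

**Each steep pair uses part of the budget.** Let $s$ be a maximizer for a steep pair, and let $d=i-s>0$. If $d\ge2$, then $d^a\le2^a(d-1)^a$ and so $r_{i,a}\le2^a$. Hence $d<2$, and $s>1$ is an interior point. Since $E_{i-1,a}\ge f(s-1)d^a$, we have $f(s)/f(s-1)\ge r_{i,a}>4$.

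Consider the interval $I_{i,a}=\{u\le s:f(u)>f(s)/2\}$. It lies in $(s-1,s]\subset(i-3,i)$. It also lies in $S$, because $i<X$ and its points satisfy $f(u)>2f(s-1)\ge2f(u-1)$. Maximality of $s$ gives $i-u<2^{1/a}d$ on this interval, so $|I_{i,a}|\le2(2^{1/a}-1)\le2/a$.

Let $\mu_{i,a}$ be the integral in (5) restricted to $I_{i,a}$. Then

$$r_{i,a}\le\frac{f(s)}{f(s-1)}\le2\int_{I_{i,a}}\frac{f'(u)}{f(u-1)}\,du\le2\mu_{i,a}+\frac{4\tau A}{Da_0}. \tag{8}$$

**Different scales use disjoint intervals.** At the maximizer $s$, the left derivative of $f$ is at least $af(s)/d$, and the right derivative is at most this value. By convexity, $f'(s)=af(s)/d$.

Let $(i,a')$ also be steep, with $a'\ge4a$, maximizer $s'$ and $d'=i-s'$. Maximality gives

$$f(s')(d')^a\le f(s)d^a,\qquad f(s)d^{a'}\le f(s')(d')^{a'}.$$

Multiplying these shows $d'\ge d$. If $d'\ge2d$, the first inequality gives $f(s')\le f(s)/2$. If $d'<2d$, convexity gives $a'f(s')/d'\le af(s)/d$, and again $f(s')\le f(s)/2$. So $I_{i,a}$ and $I_{i,a'}$ are disjoint.

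Every point consequently lies in at most three of the intervals, and (5) gives $\sum\mu_{i,a}\le3A$ over all steep pairs. Fix a scale $a$ whose steep pairs contribute at most $3A/J$. By (8) and the definition of steepness,

$$\sum_{3\le i<\bar n}r_{i,a}\le n4^b+\frac{6A}{J}+\frac{4n\tau A}{Da_0}\le6n\Lambda .$$

Using $r\le\Lambda e^{r/\Lambda}$, we get $E_{i,a}\le e^{6n}\Lambda^{i-2}E_{2,a}$ for $3\le i<\bar n$. For $i\le2$, inequality (4) gives $E_{i,a}\le2^a(1+A)^i\le2^n(n^2\Lambda)^i$. Hence, for an absolute constant $C_0$,

$$E_{i,a}\le C_0^n\Lambda^i\qquad(1\le i<\bar n). \tag{9}$$

**Removing the weight.** By (4), the function $h=f-1$ satisfies $h(x)\le Ax+A\int_0^{(x-1)_+}h$ for $0\le x\le\bar n$. Iterating $a+1$ times gives

$$f(i)\le\sum_{l=0}^{\min\{i,a+1\}}\frac{A^l(i+1-l)^l}{l!}+\frac{A^{a+1}}{a!}\int_0^{(i-a-1)_+}f(s)(i-a-1-s)^a\,ds .$$

For $l\le a+1\le2b$, the assumption $bJ\le n$ yields

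$$\frac{A^l}{l!}\le\frac{n^l}{l!}J^l\Lambda^l\le e^{3n}\Lambda^l.$$

If also $l\le i$, then $(i+1-l)^l\le2^{l(i-l)}\le\Lambda^{i-l}$. So the sum is at most $(n+2)e^{3n}\Lambda^i$. The last term vanishes if $i\le a+1$. Otherwise, by (9), it is at most $n(a+1)e^{3n}C_0^n\Lambda^i$. Since $a\le n$, the lemma follows. ∎

**Lemma 6.** *For an integer $i\ge0$ and a real $r\ge0$ with $i+r\le X$,*

$$f(i+r)\le\sum_{j=0}^{i}\frac{(\tau Ar)^j}{j!}f(i-j)+\sum_{n>i}\frac{\big(\tau A(i+r+1-n)_+\big)^n}{n!}.$$

*Proof.* For $i=0$, the right side is the solution of $y'(r)=\tau Ay(r-1)$ with $y=1$ on $(-\infty,0]$. It dominates $f$ by (4) and induction over unit intervals. For $i\ge1$, substitute the bound for $i-1$ into

$$f(i+r)\le f(i)+\tau A\int_0^rf(i-1+u)\,du$$

and integrate term by term. ∎

### C.4 Proof of the Lower Bound

Suppose a mechanism has ratio $\alpha\le\epsilon\delta\Psi$. We derive a contradiction when $\epsilon$ is a sufficiently small absolute constant.

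The product $\rho_n\ell_n$ decreases with $n$. Let $n_0$ be the largest $n\le N$ with $\rho_n\ell_n\ge1$, or $0$ if there is none. Since $A\le4\epsilon D\Psi_n/k$ for every $n\le N$, we have

$$A\rho_n\le8\epsilon n\theta^{1/n}\qquad(n_0<n\le N), \tag{10}$$

$$A\le8\epsilon n\theta^{1/n}\,\frac{D\ell_n}{D+\rho_n}\qquad(1\le n\le n_0). \tag{11}$$

Recall that $\tau(X+1-n)\le m-n\tau$. By (10) and $n!\ge(n/e)^n$,

$$\sum_{n>n_0}\frac{\big(\tau A(X+1-n)_+\big)^n}{n!}\le\theta\sum_{n\ge1}(8e\epsilon)^n\le\frac\theta2. \tag{12}$$

If $n_0=0$, Lemma 6 gives $1+\theta\le1+\theta/2$. So $n_0\ge1$, and we set $\lambda=\theta^{1/n_0}$.

**Combining the growth bounds.** Take any $J,a_0$ allowed in Lemma 5 with $n=n_0$, and put $\Lambda'=\Lambda+A/(n_0\ell_{n_0})$. If $n_0\ge X$, that lemma directly gives $\theta\le(C\Lambda')^{n_0}$.

Otherwise let $r=X-n_0>0$. Then $n_0+1\le N$ and $\tau r\le\rho_{n_0+1}<1/\ell_{n_0+1}\le1/\ell_{n_0}$. Thus $\tau Ar\le n_0\Lambda'$. Lemmas 5 and 6, together with (12), give

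$$\frac\theta2\le(C\Lambda')^{n_0}\sum_{j\ge0}\frac{n_0^j}{j!}=(eC\Lambda')^{n_0}.$$

In both cases, with $C_1=2eC$,

$$\lambda\le C_1\Big[4^b+\frac{A}{n_0}\Big(\frac1J+\frac{\tau n_0}{Da_0}+\frac1{\ell_{n_0}}\Big)\Big]. \tag{13}$$

Let $\lambda_0=\max\{e^4,4C_1^2\}$.

**Case I: $\lambda\le\lambda_0$.** Take $n=\max\{1,\lfloor\ln\theta/(2\ln\lambda_0)\rfloor\}$. Then $\theta^{1/n}\le\lambda_0^4$ and $n\le\max\{1,n_0/2\}$.

We claim that $\rho_n\ge m/2$. This is clear if $n\le n_0/2$, or if $n=1$ and $m\ge2$. If $n=m=1$, it follows from $\rho_1\ln(2+1/\rho_1)\ge1$. Consequently

$$\Psi\le\Psi_n\le2(2+\ln4)\lambda_0^4\,n\le7\lambda_0^4(1+\ln\theta)\le7\lambda_0^4\,\alpha .$$

This contradicts $\alpha\le\epsilon\Psi$ for small $\epsilon$.

**Case II: $\lambda>\lambda_0$.** Put $K=\min\{n_0,\ln\lambda\}$ and

$$n=\begin{cases}n_0,&n_0\le\ln\lambda,\\ \lfloor n_0(1-1/\ln\lambda)\rfloor,&n_0>\ln\lambda.\end{cases}$$

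Then $n_0(1-2/\ln\lambda)\le n\le n_0$, so $\theta^{1/n}\le e^4\lambda$. Write $\rho=\rho_n$ and $\ell=\ell_n\le\ell_{n_0}$. We have

$$\tau n_0\le2K\rho\ell. \tag{14}$$

For the first choice of $n$, this follows from $\rho\ell\ge1$. For the second, it follows from $\rho\ge\tau(n_0-n)\ge\tau n_0/K$ and $\ell>1/2$. By (14),

$$e^\ell\le2+\frac m\rho=3+\frac{\tau n}{\rho}\le3+2K\ell\le5Ke^{\ell/2},$$

so $e^{\ell/2}\le5K$.

Let $J$ be the largest integer with $8^{J-1}\le\max\{1,e^{\ell/2}/15\}$, and let $a_0=\max\{1,\lfloor8^{1-J}K/3\rfloor\}$. These choices satisfy

$$bJ\le8^{J-1}a_0\le\max\{1,K/3\},\qquad J\ge\ell/10,\qquad a_0\ge Ke^{-\ell/2}/6 .$$

In particular $bJ\le n_0$, so (13) applies. Also $b\le(\ln\lambda)/3$, so $C_14^b\le C_1\sqrt\lambda\le\lambda/2$.

Using (14), then $\rho e^\ell\le2(D+\rho)$, and finally $\ell^2e^{-\ell/2}\le3$, we obtain

$$\frac{\tau n_0}{Da_0}\le\frac{12\rho\ell e^{\ell/2}}{D}\le24\,\frac{D+\rho}{D}\,\ell e^{-\ell/2}\le72\,\frac{D+\rho}{D\ell}.$$

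Substituting into (13) and applying (11) gives

$$\frac\lambda2\le83\,C_1\,\frac{A}{n_0}\cdot\frac{D+\rho}{D\ell}\le664\,e^4C_1\,\epsilon\,\lambda .$$

This is false for small $\epsilon$, which completes the proof of Theorem 2. ∎

## Appendix D. Revisiting Theorem 3: Proof for Arbitrary Fixed Reservations

Let the ratio be $\alpha$. The integer translates of $(x-1,x-\tau]$ are disjoint, so

$$\Gamma(x)\le\bar\Gamma(x):=\frac1\delta\int_0^{(x-\tau)_+}q(y)\Phi(y)\,dy .$$

Lemma 2 gives $\Phi\le1+\alpha\bar\Gamma/k$ and $\theta\le\alpha\bar\Gamma(m)/k$. Substituting the first inequality repeatedly into the second yields

$$\theta\le\sum_{n=1}^N\Big(\frac{\alpha}{k\delta}\Big)^n\int_{\Omega_n}\prod_{i=1}^nq(x_i)\,dx,$$

where $\Omega_n=\{x:\ x_1>0,\ x_{i+1}\ge x_i+\tau,\ x_n\le m-\tau\}$ has volume $\rho_n^n/n!$.

We claim that the $n$-th integral is at most $(4k\rho_n/m)^n/n!$.

**Case I: $n\tau<m/2$.** The integral is at most $(\int_0^mq)^n/n!=k^n/n!$, and $\rho_n>m/2$.

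**Case II: $n\tau\ge m/2$.** Each interval $(j-1,j]$ contains at most $2/\tau$ of the points $x_i$. Hence $\sum_iq(x_i)\le2k/\tau$. The arithmetic-geometric mean inequality gives $\prod_iq(x_i)\le(2k/(n\tau))^n\le(4k/m)^n$.

It follows that

$$\theta\le\sum_{n=1}^N\Big(\frac{4e\alpha\rho_n}{\delta mn}\Big)^n .$$

For some $n$, the $n$-th term is at least $2^{-n}\theta$. For this $n$ we have $\alpha\ge\frac{\delta}{8e}\,n\theta^{1/n}\,m/\rho_n$. ∎
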